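\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{The matrix-vector complexity of local Lipschitz bounds for affine-ReLU functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far the local Lipschitz bound of Avant and Morgansen can be improved by methods which, like theirs, access an affine-ReLU layer through products with its weight matrix and the transpose of that matrix. For a layer with $m$ outputs, their method spends $m$ products on row norms. We show that matching their bound, up to a small factor $1+\gamma$ in value and radius, takes $\Theta(\gamma^{-2}\ln m)$ products whenever this number is at most the input dimension and polynomially smaller than $m$. We then determine how close $q$ products can come to the true local Lipschitz constant. For square layers, allowing the radius to double, the best worst-case factor is $\sqrt{m/q}$ up to $m^{o(1)}$. Furthermore, we give Gaussian layers on which the global bound is too large by a polynomial factor, yet cannot be improved by more than a polylogarithmic factor without nearly enough products to read the whole matrix. Our lower bounds are unconditional, and hold for adaptive randomized algorithms with unlimited computation.
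\end{abstract}

\section{Introduction}

A guarantee on the sensitivity of a neural network is useful only if it can be computed at the scale of the network. The oldest such guarantee multiplies the spectral norms of the layers \cite{Szegedy}. It scales well because a spectral norm can be found by applying a layer and its transpose to a few vectors, without ever forming the weight matrix \cite{Scaman}.

Avant and Morgansen \cite{AM} obtained a local bound using the same two operations. They bound the local Lipschitz constant of $\relu(Ax+b)$ by $\norm{RAD}$, where the diagonal matrix $R$ discounts neurons that are hard to activate and $D$ removes inputs known to be zero. The matrix $R$ depends on the row norms of $AD$, which they find with one transposed product per row. They identify this step as their bottleneck (one bound for VGG-16 takes 52 minutes), and list lower cost and tighter bounds as future work.

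Several works show that Lipschitz constants are hard to compute \cite{Scaman,Jordan,Froese,Dewa}. These results rest on complexity assumptions, and concern running time when the weights are given explicitly. They do not say how many passes through a layer are needed.

Counting passes is the subject of the matrix-vector query model \cite{Sun}, in which adaptive lower bounds are known for eigenvalue problems and regression \cite{Simchowitz,Braverman}. It is well known that a Johnson--Lindenstrauss sketch with $O(\gamma^{-2}\ln m)$ products estimates all row norms to relative error $\gamma$ \cite{JL,Sun}, and the adaptive method of \cite{Sobczyk} can do better when the spectrum decays. The optimality of the Johnson--Lindenstrauss lemma \cite{Larsen} is a statement about embeddings, and does not cover algorithms that alternate between $A$ and $A^T$. The closest adaptive lower bound we know is that of \cite{Amsel}, by which $\Omega(1/\gamma)$ products are needed to find a diagonal approximation whose Frobenius error is within $1+\gamma$ of optimal. That bound concerns recovery of a whole diagonal, and does not grow with the dimension.

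In summary, we know of no earlier result that settles either question of \cite{AM} in this model. We answer both. Theorem \ref{thm:match} shows that the cost of their bound can be lowered to $\Theta(\gamma^{-2}\ln m)$ products and no further, over the range stated there. Theorems \ref{thm:gauss} and \ref{thm:factor} show that $q$ products can approach the true constant within a factor of about $\sqrt{m/q}$ and no closer. The upper bounds are short applications of known sketching results, and our main contribution is the two lower bounds. The second hides a direction by matching Gaussian moments, an idea introduced for statistical queries in \cite{DKS}. Our algorithms receive exact answers and can read individual rows, so a different analysis is required.

Note that the lower bounds concern methods that treat the layer as an operator. This includes every method built from forward and backward passes through the layer. It excludes methods that inspect the weights: for a single zero-padded convolution with a known kernel, for example, the squared row norms can be found by convolving with the squared kernel.

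We fix notation in Section \ref{sec:notation} and define the model in Section \ref{sec:model}. Section \ref{sec:match} treats the cost of matching the bound of \cite{AM}, and Section \ref{sec:improve} the cost of improving on it. Section \ref{sec:network} extends the faster method to networks, and Section \ref{sec:conclusion} lists what remains open.

\section{Note about notation} \label{sec:notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\Pi_U$ for the orthogonal projection onto a subspace $U$, and $A_S$ for the rows of $A$ indexed by $S$. A \emph{Gaussian matrix} has independent $N(0,1)$ entries. The symbols $c$ and $C$ denote positive absolute constants, and $m\ge2$ throughout.

\section{Local Lipschitz bounds from matrix-vector products} \label{sec:model}

\subsection{Affine-ReLU functions}

Consider the function $\relu(Ax+b)$, where $A\in\R^{m\times n}$ has rows $a_i^T$ with norms $s_i$. Let $x_0$ be the nominal input and let $y_0=Ax_0+b$. Following \cite{AM}, the local Lipschitz constant at radius $\epsilon$ is
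\begin{equation}
L(\epsilon)=\sup_{0<\norm{\Delta x}\le\epsilon}\frac{\norm{\relu(y_0+A\Delta x)-\relu(y_0)}}{\norm{\Delta x}} .
\end{equation}
A product with $AD$ costs one product with $A$, so we absorb $D$ into $A$ until Section \ref{sec:network}. The \emph{analytical bound} of \cite[Theorem 2]{AM} is then $L(\epsilon)\le B(\epsilon)$, where
\begin{equation}
B(\epsilon)=\norm{RA},\qquad R=\mathrm{diag}(r_1,\dots,r_m),\qquad r_i=\min\Big\{1,\ \relu\Big(1+\frac{y_{0,i}}{\epsilon s_i}\Big)\Big\},
\label{eq:B}
\end{equation}
and $r_i=0$ if $s_i=0$. Note that $r_i$ is non-decreasing in $\epsilon s_i$. A perturbation of length $\epsilon$ along $a_i$ shows that $L(\epsilon)\ge r_is_i$. Bounding the spectral norm by the Frobenius norm therefore gives
\begin{equation}
L(\epsilon)\le B(\epsilon)\le\sqrt m\,L(\epsilon).
\label{eq:sqrtm}
\end{equation}
If $y_0\le0$, the Lipschitz quotient is non-decreasing along every ray, so
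\begin{equation}
L(\epsilon)=\max_{\norm{x}=1}\norm{\relu(Ax+y_0/\epsilon)}=\max_{u\ge0,\ \norm{u}\le1}\big(\norm{A^Tu}+y_0^Tu/\epsilon\big).
\label{eq:dual}
\end{equation}

\subsection{Algorithms}

\begin{dfn}
A \textbf{$q$-product algorithm} is given $m$, $n$, $y_0$ and $\epsilon$. It requests at most $q$ products, each of the form $Ax$ (a right query) or $A^Tu$ (a left query), and returns a number $\hat L$. It may use earlier answers, randomness, exact arithmetic and unlimited computation.
\end{dfn}

\begin{dfn}
An algorithm has one of the following properties if, for every layer and radius, the corresponding event has probability at least $2/3$:
\begin{align*}
&\text{it is \textbf{valid}:} && L(\epsilon)\le\hat L,\\
&\text{it \textbf{$\gamma$-matches} the analytical bound:} && L(\epsilon)\le\hat L\le(1+\gamma)\,B((1+\gamma)\epsilon),\\
&\text{it has \textbf{factor} $F$:} && L(\epsilon)\le\hat L\le F\,L(2\epsilon).
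\end{align*}
\end{dfn}

Some chance of failure is unavoidable. If fewer than $\min\{m,n\}$ products all return zero, then $A$ may still be a rank-one matrix of any norm. Slack in the radius is also unavoidable: the proof of Theorem \ref{thm:match} shows that without it, any finite factor costs $\Omega(m/\ln m)$ products for square layers.

\subsection{Properties of Gaussian matrices}

We will use two known properties of Gaussian matrices. The first is that they preserve norms on a convex hull, a form of the Johnson--Lindenstrauss lemma due to \cite{Narayanan}.

\begin{prp} \label{prp:dev}
Consider vectors $z_1,\dots,z_m$, a Gaussian matrix $G$ with $N$ rows, and $0<\alpha<1$. With probability at least $1-\alpha$, every combination $z=\sum_iu_iz_i$ satisfies
\begin{equation}
\big|\norm{Gz}-\sqrt N\norm{z}\big|\le C_0\sqrt{\ln(2m/\alpha)}\sum_i|u_i|\,\norm{z_i},
\end{equation}
where $C_0$ is an absolute constant.
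\end{prp}
\begin{proof}
Let $T$ be a symmetric subset of the unit ball, and let $g$ be a standard Gaussian vector. The deviation inequality of \cite{Liaw} states that $\sup_{z\in T}|\norm{Gz}-\sqrt N\norm{z}|\le C(\E\sup_{z\in T}g^Tz+r)$ with probability at least $1-2e^{-r^2}$. Take $T$ to be the convex hull of the vectors $\pm z_i/\norm{z_i}$ with $z_i\ne0$. The expectation is at most $\sqrt{2\ln(2m)}$, and the claim follows by homogeneity.
\end{proof}

The second property describes what an algorithm has not yet seen. Our bounds on total variation distance will be uniform over deterministic algorithms, so they extend to randomized ones by fixing the random seed. We may assume that the queries of each type are orthonormal, since the answer on the span of earlier queries is already known. We call the list of queries and answers the \emph{transcript} $\tau$. Let $U\subset\R^m$ and $V\subset\R^n$ be the spans of the left and right queries, and define
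\begin{equation}
p_i=\norm{\Pi_Ue_i}^2,\qquad\text{so that}\qquad\sum_ip_i\le q .
\label{eq:lev}
\end{equation}
The following conditioning argument is standard in this model (see \cite{Simchowitz,Braverman}).

\begin{prp} \label{prp:cond}
Consider a deterministic algorithm run on a Gaussian matrix $A$. At every stage, the transcript determines $A-\Pi_{U^\perp}A\Pi_{V^\perp}$. Given the transcript, $\Pi_{U^\perp}A\Pi_{V^\perp}$ is distributed as $\Pi_{U^\perp}G\Pi_{V^\perp}$ for an independent Gaussian matrix $G$.
\end{prp}
\begin{proof}
We use induction. Given the transcript, the next query is fixed and the unseen part of $A$ is a standard Gaussian vector in $U^\perp\otimes V^\perp$. The answer reveals its projection onto $U^\perp\otimes x$ or $u\otimes V^\perp$. The complementary projection is independent of this one, and is the new unseen part.
\end{proof}

Finally, suppose that $\PP_1$ has density $\Phi$ with respect to $\PP_0$. The total variation distance between the two laws of an observation $\mathcal G$ is
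\begin{equation}
\mathrm{TV}=\E_0\,\relu\big(1-\E_0[\Phi\mid\mathcal G]\big).
\label{eq:tv}
\end{equation}
It therefore suffices to bound a conditional expectation from below under $\PP_0$, where Proposition \ref{prp:cond} applies.

\section{Cost of matching the analytical bound} \label{sec:match}

\subsection{Upper bound}

Let $G$ be an $N\times n$ Gaussian matrix. The \emph{sketch} $Y=AG^T/\sqrt N$ costs $N$ products. Set $\theta=C_0\sqrt{\ln(2m/\alpha)/N}$. By Proposition \ref{prp:dev}, with probability at least $1-\alpha$,
\begin{equation}
\big|\norm{Y^Tu}-\norm{A^Tu}\big|\le\theta\sum_i|u_i|s_i\qquad\text{for all }u\in\R^m .
\label{eq:sketch}
\end{equation}
If $\theta<1$, the numbers $\hat s_i=\norm{Y^Te_i}/(1-\theta)$ then satisfy
\begin{equation}
s_i\le\hat s_i\le\frac{1+\theta}{1-\theta}\,s_i .
\label{eq:shat}
\end{equation}

\begin{prp} \label{prp:match}
For $0<\gamma\le1$, the analytical bound can be $\gamma$-matched with failure probability $\alpha$ using $O(\gamma^{-2}\ln(m/\alpha))$ products.
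\end{prp}
\begin{proof}
Take a sketch with $\theta\le\gamma/3$ and failure probability $\alpha/2$, and form $\hat R$ from \eqref{eq:B} with $\hat s_i$ in place of $s_i$. Then $s_i\le\hat s_i\le(1+\gamma)s_i$, so $B(\epsilon)\le\norm{\hat RA}\le B((1+\gamma)\epsilon)$.

Next, apply $j$ Lanczos steps to $\hat RAA^T\hat R$ from a uniformly random unit vector. The estimate never exceeds the largest eigenvalue. By \cite{KW}, its relative error exceeds $\gamma/2$ with probability at most $1.648\sqrt m\,e^{-(2j-1)\sqrt{\gamma/2}}$. So $j=O(\gamma^{-1/2}\ln(m/\alpha))$ steps suffice, and we return $1+\gamma$ times the square root of the estimate.
\end{proof}

\subsection{Hiding one long row}

An adaptive algorithm could use a short sketch to select suspicious rows, and then concentrate on them. The next lemma limits what this can gain. Its proof compares the algorithm's estimate of each squared row norm with the estimate from a non-adaptive sketch.

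\begin{lem} \label{lem:row}
Consider an $M\times d$ matrix $A$ which is Gaussian under $\PP_0$. Under $\PP_1$, one uniformly random row of a Gaussian matrix is multiplied by $(1-2\lambda)^{-1/2}$, where $0<\lambda\le1/8$. For $q\le d$, the two laws of the transcript of a $q$-product algorithm satisfy
\begin{equation}
\mathrm{TV}\le e^{4\lambda^2q}\,\frac{1+6\lambda\sqrt{dq}}{\sqrt M}.
\end{equation}
\end{lem}
\begin{proof}
Append right queries until there are exactly $q$ of them, $x_1,\dots,x_q$. This can only increase the distance. All expectations below are under $\PP_0$.

\textit{Step 1: The likelihood ratio.} Define $\kappa(\lambda)=-\lambda-\frac12\ln(1-2\lambda)$, which equals $\ln\E e^{\lambda(g^2-1)}$ for $g\sim N(0,1)$. On $[0,1/4]$ we have $0\le\kappa'(\lambda)\le4\lambda$. The likelihood ratio of the transcript is $\frac1M\sum_i\Lambda_i$, where
\[
\Lambda_i=\E\big[\exp\big(\lambda(\norm{a_i}^2-d)-d\kappa(\lambda)\big)\bigm|\tau\big].
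\]
By Proposition \ref{prp:cond}, the row $a_i$ given $\tau$ is Gaussian with covariance $(1-p_i)\Pi_{V^\perp}$. For a scalar $Z\sim N(\mu,\sigma^2)$ with $\sigma\le1$,
\[
\ln\E e^{\lambda Z^2}=\frac{\lambda\mu^2}{1-2\lambda\sigma^2}-\tfrac12\ln(1-2\lambda\sigma^2)\ge\lambda\E Z^2+\kappa(\lambda\sigma^2).
\]
Apply this to the $d-q$ coordinates in $V^\perp$. With $X_i=\E[\norm{a_i}^2-d\mid\tau]$, we obtain
\begin{equation}
\ln\Lambda_i\ge\lambda X_i-d\kappa(\lambda)+(d-q)\kappa(\lambda(1-p_i))\ge\lambda X_i-q\kappa(\lambda)-4\lambda^2dp_i .
\label{eq:Lam}
\end{equation}

\textit{Step 2: A non-adaptive comparison.} Let $U_j$ be the span of the left queries made before $x_j$. Let $h_1,\dots,h_q$ be standard Gaussian vectors independent of everything else, and define
\[
g_j=\Pi_{U_j^\perp}Ax_j+\Pi_{U_j}h_j,\qquad\tilde X_i=\sum_{j=1}^q(g_{j,i}^2-1).
\]
By Proposition \ref{prp:cond}, $g_j$ is standard Gaussian given the earlier answers and $h_1,\dots,h_{j-1}$. Hence all the $g_{j,i}$ are independent $N(0,1)$ variables, and $\E\tilde X_i^2=2q$.

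Given the same past, $a_i$ and $g_{j,i}$ are jointly Gaussian with cross-covariance $\norm{\Pi_{U_j^\perp}e_i}^2x_j$. For jointly Gaussian scalars $Z$ and $g$ with $g$ standard, $\E[Z^2(g^2-1)]=2\,\mathrm{Cov}(Z,g)^2$. Since $\tilde X_i$ is a centered function of $\tau$ and the $h_j$, and $U_j\subset U$, it follows that
\[
\E X_i\tilde X_i=\E\norm{a_i}^2\tilde X_i=2\sum_j\E\norm{\Pi_{U_j^\perp}e_i}^4\ge2q-4q\,\E p_i .
\]
The conditional variance of $\norm{a_i}^2$ given $\tau$ is at least $2(d-q)(1-p_i)^2$, and its total variance is $2d$. Therefore $\E X_i^2\le2q+4d\,\E p_i$. Combining the three second moments yields
\begin{equation}
\E(X_i-\tilde X_i)^2\le(4d+8q)\,\E p_i\le12d\,\E p_i .
\label{eq:close}
\end{equation}

\textit{Step 3: Averaging over rows.} The variables $\tilde\Lambda_i=\exp(\lambda\tilde X_i-q\kappa(\lambda))$ are independent, with mean one and second moment at most $e^{q\kappa(2\lambda)}\le e^{8\lambda^2q}$. Since $e^{-a-b}\ge1-a-\sqrt b$ for $a,b\ge0$, equation \eqref{eq:Lam} gives
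\[
\Lambda_i\ge\tilde\Lambda_i(1-\Delta_i),\qquad\Delta_i=\lambda|X_i-\tilde X_i|+2\lambda\sqrt{dp_i}.
\]
By \eqref{eq:close} and \eqref{eq:lev}, $\sum_i\E\Delta_i^2\le36\lambda^2dq$. Using \eqref{eq:tv} and the Cauchy--Schwarz inequality,
\[
\mathrm{TV}\le\E\Big|1-\frac1M\sum_i\tilde\Lambda_i\Big|+\frac1M\sum_i\E\tilde\Lambda_i\Delta_i\le\frac{e^{4\lambda^2q}}{\sqrt M}+e^{4\lambda^2q}\sqrt{\frac{36\lambda^2dq}{M}} .\qedhere
\]
\end{proof}

\subsection{Lower bound}

\begin{thm} \label{thm:match}
Consider $m\times n$ layers and $0\le\gamma\le1/40$. Let $Q=\min\{m,\ n,\ \gamma^{-2}\ln m\}$, omitting the last term if $\gamma=0$. The least number $q^*$ of products needed to $\gamma$-match the analytical bound satisfies
\begin{equation}
c\,Q\,\frac{\ln(2m/Q)}{\ln m}\le q^*\le C\,Q .
\end{equation}
In particular, $q^*=\Theta(Q)$ whenever $Q\le m^{1-\eta}$ for a fixed $\eta>0$.
\end{thm}
\begin{proof}
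For the upper bound, we either read the whole matrix or use Proposition \ref{prp:match}. For the lower bound, at least one product is clearly needed, so we may assume that $Q$ exceeds a large absolute constant. Define
\[
d=\lfloor Q\rfloor,\qquad M=\min\{m,\lfloor e^{d/4096}\rfloor\},\qquad\lambda=\min\big\{1/8,\ 8\sqrt{(\ln m)/d}\big\}.
\]
Then $M\ge d$, $\lambda\ge5\gamma$, and $64\ln M\le d\lambda^2\le128\ln M$. Pad the matrices of Lemma \ref{lem:row} with zeros to size $m\times n$. Set $\epsilon=1$, and set every entry of $y_0$ to $-\sqrt{d(1+\lambda)}$.

By the chi-square tail bound, all $M$ Gaussian rows have squared norm strictly between $d(1-\lambda/2)$ and $d(1+\lambda/2)$, except with probability $2Me^{-d\lambda^2/32}\le1/20$. Suppose that they do. Under $\PP_0$, the inequality $(1+\gamma)^2(1+\lambda/2)\le1+\lambda$ gives $B(1+\gamma)=0$. Under $\PP_1$, the scaled row has squared norm above $d(1-\lambda/2)/(1-2\lambda)\ge d(1+\lambda)$, so $L(1)>0$. For a $\gamma$-matching algorithm, the event $\hat L=0$ therefore shows that $\mathrm{TV}\ge1/3-1/10>1/5$.

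Now suppose that $q\le cQ\ln(2m/Q)/\ln m$, so that $q\le d$ for small $c$. Let $K=2M/d\ge2$. We have
\[
\lambda^2q\le256\,c\,\frac{\ln M\,\ln(2m/d)}{\ln m}\le512\,c\ln K .
\]
The last step is immediate if $M=m$. Otherwise $M\ge d^2$, and we use $\ln M\le2\ln K$. For $c\le2^{-13}$, Lemma \ref{lem:row} now gives
\[
\mathrm{TV}\le\sqrt2\,K^{-1/4}\big(d^{-1/2}+6\sqrt{512\,c\ln K}\big).
\]
This is less than $1/5$ for all $K\ge2$ when $d$ is large and $c$ is small, which is a contradiction.
\end{proof}

Note that the proof only requires the algorithm to distinguish zero from nonzero. So the lower bound survives if the factor in front of $B((1+\gamma)\epsilon)$ is replaced by any finite number. It also applies to estimating $\max_is_i$ within a factor $1+\gamma$. In the tight range, adaptivity and access to $A^T$ therefore save at most a constant factor for that problem.

\section{Cost of improving on the analytical bound} \label{sec:improve}

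\subsection{Upper bound}

By \eqref{eq:sqrtm} and Proposition \ref{prp:match} with $\gamma=1$, the factor $2\sqrt m$ costs $O(\ln m)$ products. A longer sketch gives a smaller factor.

\begin{prp} \label{prp:factor}
For $C\ln m\le q\le m$, there is a $q$-product algorithm with factor $O(\sqrt{(m\ln m)/q})$ which uses only non-adaptive right queries.
\end{prp}
\begin{proof}
Take a sketch with $N=q$ and $\alpha=1/3$, so that $\theta\le1/5$, and assume \eqref{eq:sketch}. By \eqref{eq:shat}, $s_i\le\hat s_i\le\frac32s_i$. Define
\[
I_+=\{i:y_{0,i}>0\},\qquad I_-=\{i:-\epsilon\hat s_i<y_{0,i}\le0\},\qquad I=I_+\cup I_- .
\]
Outputs outside $I$ vanish on the whole ball, so we return zero if $I$ is empty. For a matrix $Z$ with $m$ rows, let
\[
\Psi(Z)=\norm{Z_{I_+}}+\max_u\big(\norm{Z^Tu}+y_0^Tu/\epsilon\big),
\]
where $u\ge0$ is supported on $I_-$ and $\norm{u}\le1$. The two terms of $\Psi(A)$ are the local Lipschitz constants of the outputs in $I_+$ and $I_-$. For the first this follows by taking small perturbations, and for the second it is \eqref{eq:dual}. Hence $L(\epsilon)\le\Psi(A)\le2L(\epsilon)$.

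By \eqref{eq:sketch}, $|\Psi(Y)-\Psi(A)|\le2\theta\sqrt m\max_Is_i$. So the output $\hat L=\Psi(Y)+2\theta\sqrt m\max_I\hat s_i$ satisfies
\[
L(\epsilon)\le\hat L\le2L(\epsilon)+5\theta\sqrt m\max_Is_i .
\]
For $i\in I_+$ we have $L(2\epsilon)\ge s_i$. For $i\in I_-$ we have $L(2\epsilon)\ge s_i+y_{0,i}/(2\epsilon)\ge s_i-\hat s_i/2\ge s_i/4$. The factor is therefore at most $2+20\theta\sqrt m$.
\end{proof}

Note that $\Psi(Y)$ involves a non-convex maximization, and we make no claim about the time needed to evaluate it.

\subsection{Reweighting a Gaussian}

To prove a matching lower bound, we will hide an input direction which activates many neurons. Simply adding a large rank-one term to $A$ would fail, because power iteration would find it. We instead reweight the rows in a way that preserves their low-order moments.

In the rest of this section, $\eta\in(0,1]$ is fixed and $m\to\infty$. Implied constants may depend on $\eta$. Define
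\begin{equation}
t=\ln m,\qquad\delta=m^{-\eta/12},\qquad k=\lceil12/\eta\rceil,\qquad\rho=t^{-6k}.
\end{equation}
For complex $\zeta$, real $x$, and $g\sim N(0,1)$, define
\begin{equation}
\psi(\zeta)=1+\rho\Big(\cosh(t\zeta)-\sum_{j=0}^{k-1}\frac{(t\zeta)^{2j}}{(2j)!}\Big),\qquad\ell(x)=\E\,\psi(x+\ii g).
\end{equation}

\begin{lem} \label{lem:weight}
The function $\ell$ has the following properties.
\begin{enumerate}
\item[(a)] For large $m$ and all real $x$, $\ell(x)\ge\frac\rho4e^{tx-t^2/2}>0$.
\item[(b)] Consider $X\sim N(\mu,I+E_+-E_-)$ in dimension at most $m$, where $E_+$ and $E_-$ are positive semidefinite and
\[
\norm{\mu}_\infty\le\delta,\qquad\norm{E_+}\le\delta^2,\qquad\norm{E_-}\le3,\qquad\max_i(E_-)_{ii}\le\delta^2 .
\]
Then $\E\prod_i\ell(X_i)=1+o(1)$, uniformly over such $X$.
\end{enumerate}
\end{lem}
\begin{proof}
\textit{Part (a).} We have $\ell(x)=1+\rho(e^{-t^2/2}\cosh(tx)-P(x))$, where $P$ is a real polynomial with $|P(x)|=O((t+t|x|)^{2k})$. If $|x|\le t$, then $\rho|P(x)|=O(t^{-2k})\le1$. If $|x|>t$, then $e^{-t^2/2}\cosh(tx)\ge\frac12e^{t|x|/2}\ge2|P(x)|$ for large $t$. In both cases, $\ell(x)\ge\frac\rho2e^{-t^2/2}\cosh(tx)$.

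\textit{Part (b).} Let $g$ and $g'$ be independent standard Gaussian vectors, independent of $X$. We first claim that
\begin{equation}
\E\prod_i\ell(X_i)=\E\prod_i\psi(X_i+\ii g_i)=\E\prod_i\psi(\zeta_i),\qquad\zeta=\mu+E_+^{1/2}g+\ii E_-^{1/2}g' .
\label{eq:complex}
\end{equation}
Indeed, $\E e^{w^T(X+\ii g)}$ and $\E e^{w^T\zeta}$ both equal $\exp(w^T\mu+\frac12w^T(E_+-E_-)w)$. The product of the $\psi$ is a finite sum of polynomials times exponentials, so the claim follows by differentiating in $w$.

For real $x$ and $y$, let $\omega=t|x|+t^{-2}|y|$. Taylor's formula gives
\[
|\psi(x+\ii y)-1|\le\rho\,\frac{|t(x+\ii y)|^{2k}}{(2k)!}\,e^{t|x|}\le\frac{\omega^{2k}e^\omega}{(2k)!}.
\]
The right side is at most $\omega^{2k}$ if $\omega\le1$, and at most $e^{2\omega}-1$ otherwise. In both cases it is at most $e^{2\varphi(\omega)^2}-1$, where $\varphi(\omega)=\min\{\omega,\omega^k\}$. Let $\omega_i$ correspond to $\zeta_i$, and let $Z=(\sum_i\varphi(\omega_i)^2)^{1/2}$. Then
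\begin{equation}
\Big|\prod_i\psi(\zeta_i)-1\Big|\le\prod_i\big(1+|\psi(\zeta_i)-1|\big)-1\le e^{2Z^2}-1 .
\label{eq:Z}
\end{equation}
The real and imaginary parts of $\zeta_i$ have means and standard deviations of size at most $\delta$. Since $\delta^{2k}\le m^{-2}$, we have $\E Z^2\le\sum_i\E\omega_i^{2k}=O(m(t\delta)^{2k})=o(1)$.

Since $\varphi$ is $k$-Lipschitz, $Z$ is a Lipschitz function of $(g,g')$ with constant at most $\sigma=k(t\delta+\sqrt3\,t^{-2})=o(1)$. Gaussian concentration gives $\PP(Z>\E Z+r)\le e^{-r^2/(2\sigma^2)}$. Hence $\E e^{2Z^2}=1+o(1)$, and \eqref{eq:complex} and \eqref{eq:Z} complete the proof.
\end{proof}

Note that $E_-$ need not have small norm. This is what allows for left queries, which remove a constant fraction of the variance in up to $q$ directions.

\subsection{Hiding an input direction}

Assume that $q\ge1$ and $qm^\eta\le n\le m$. Then $q\le\delta^{12}n$ and $n^{-1/2}\le\delta^6$. Under $\PP_0$, let $W$ and $W'$ be $m\times n$ Gaussian matrices and let $v\sim N(0,I/n)$, all independent. The algorithm is run on the Gaussian matrix
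\[
A=(W+W')/\sqrt2 .
\]
Let $w_i^T$ be the rows of $W$. Define $\PP_1$ to have density $\Phi/\E_0\Phi$ with respect to $\PP_0$, where
\begin{equation}
\Phi=\mathbf 1\big\{\big|\norm{v}^2-1\big|\le\delta^3\big\}\prod_{i=1}^m\ell(w_i^Tv).
\label{eq:Phi}
\end{equation}
Given $v$, we have $Wv\sim N(0,\norm{v}^2I)$. The indicator equals one with probability $1-o(1)$, so Lemma \ref{lem:weight} shows that $\Phi\ge0$ and $\E_0\Phi=1+o(1)$.

\begin{lem} \label{lem:dir}
For every $q$-product algorithm, the laws of the transcript under $\PP_0$ and $\PP_1$ are at total variation distance $o(1)$, uniformly over the algorithm, $q$ and $n$.
\end{lem}
\begin{proof}
Let $S=\{i:p_i>\delta^6\}$ be the set of rows on which the left queries place significant weight. By \eqref{eq:lev}, $|S|\le\delta^6n$. We enlarge the observation to $\mathcal G=(\tau,W_S)$. By \eqref{eq:tv}, it suffices to show that $\E_0[\Phi\mid\mathcal G]\ge1-o(1)$ with $\PP_0$-probability $1-o(1)$. We work under $\PP_0$, where $v$ is independent of $(\mathcal G,W)$.

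\textit{Step 1: The conditional law of the other rows.} Write $W=(A+A')/\sqrt2$, where $A'=(W-W')/\sqrt2$ is independent of $A$. Use an orthonormal basis of $\R^n$ adapted to $V\oplus V^\perp$. By Proposition \ref{prp:cond}, the columns of $W$ given $\tau$ are independent Gaussian vectors. Their covariance is $\frac12I$ for basis vectors in $V$, and $I-\frac12\Pi_U=(I+\Pi_U)^{-1}$ for those in $V^\perp$.

Now condition on $W_S$ as well. Let $\Pi'$ be the principal submatrix of $\Pi_U$ indexed by $S^c$. The columns of $W_{S^c}$ remain independent and Gaussian, with covariances $\frac12I$ and $(I+\Pi')^{-1}$ respectively. Write $(I+\Pi')^{-1}=I-J$. Since $0\preceq J\preceq\Pi'$, we have
\begin{equation}
\norm{J}\le1,\qquad\max_iJ_{ii}\le\delta^6 .
\label{eq:J}
\end{equation}

\textit{Step 2: Two likely properties of $\mathcal G$.} Proposition \ref{prp:dev}, with $G=W^T$, $z_i=e_i$ and $\alpha=1/m$, gives $|\norm{W^Tu}-\sqrt n\norm{u}|=O(\sqrt t)\norm{u}_1$ simultaneously for all $u$. For $u$ supported on $S$ we have $\norm{u}_1\le\delta^3\sqrt n\norm{u}$. So, with probability $1-o(1)$,
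\begin{equation}
\norm{W_SW_S^T/n-I}\le\delta^2 .
\label{eq:rip}
\end{equation}
Next, let $\bar w_i=\E[w_i\mid\mathcal G]$ and $\Xi=\max_j|\norm{w_j}^2-n|$. The chi-square tail bound gives $\E\Xi=O(\sqrt{nt})$, so $\E[\Xi\mid\mathcal G]\le t\sqrt n$ with probability $1-o(1)$ by Markov's inequality. For $i\notin S$, the conditional covariance of $w_i$ has trace at least $(n-q)(1-\delta^6)$. Subtracting this trace from $\E[\norm{w_i}^2\mid\mathcal G]$ yields
\begin{equation}
\norm{\bar w_i}^2\le t\sqrt n+q+\delta^6n\le3t\delta^6n\qquad\text{for all }i\notin S .
\label{eq:means}
\end{equation}
From now on, fix a value of $\mathcal G$ for which \eqref{eq:rip} and \eqref{eq:means} hold.

\textit{Step 3: Averaging over $v$ for the rows in $S$.} Let $\pi$ be the positive measure with density $\prod_{i\in S}\ell(w_i^Tv)$ with respect to the law of $v$. Since $W_Sv\sim N(0,W_SW_S^T/n)$, equation \eqref{eq:rip} and Lemma \ref{lem:weight}(b) show that $\pi$ has mass $1+o(1)$.

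Let $z$ be a unit vector and let $\beta=\pm\delta/2$. Shifting the mean of $v$ gives
\[
\int e^{\beta\sqrt n\,z^Tv}\,d\pi=e^{\beta^2/2}\,\E_v\prod_{i\in S}\ell\Big(w_i^Tv+\frac{\beta\,w_i^Tz}{\sqrt n}\Big)\le2 .
\]
Here Lemma \ref{lem:weight}(b) applies because $\norm{w_i}\le2\sqrt n$ by \eqref{eq:rip}. By Markov's inequality,
\begin{equation}
\pi\Big(|z^Tv|>\frac{t^2}{\delta\sqrt n}\Big)\le4e^{-t^2/2}=o(1/m).
\label{eq:tail}
\end{equation}
Let $T=V+\mathrm{span}\{w_i:i\in S\}$, which has dimension at most $2\delta^6n$. Apply \eqref{eq:tail} to an orthonormal basis of $T$ and to the directions of the nonzero $\bar w_i$, $i\notin S$. These are at most $2m$ vectors. Outside a set of $\pi$-measure $o(1)$, we obtain $\norm{\Pi_Tv}^2\le2t^4\delta^4$ and, by \eqref{eq:means}, $|\bar w_i^Tv|\le\sqrt{3t}\,t^2\delta^2$.

The density of $\pi$ depends only on $\Pi_Tv$. So under the normalization of $\pi$, the variable $\norm{\Pi_{T^\perp}v}^2$ keeps its mean $1-O(\delta^6)$ and its standard deviation $O(\delta^6)$. We conclude that on a set of $\pi$-measure $1-o(1)$,
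\begin{equation}
\big|\norm{v}^2-1\big|\le\delta^3,\qquad\norm{\Pi_Vv}^2\le\delta^3,\qquad\max_{i\notin S}|\bar w_i^Tv|\le\delta .
\label{eq:good}
\end{equation}

\textit{Step 4: Averaging over the other rows.} Fix $v$ satisfying \eqref{eq:good}. By Step 1, $W_{S^c}v$ is Gaussian with means $\bar w_i^Tv$ and covariance
\[
\sigma^2I-\norm{\Pi_{V^\perp}v}^2J,\qquad\sigma^2=\norm{v}^2-\tfrac12\norm{\Pi_Vv}^2,\qquad|\sigma^2-1|\le2\delta^3 .
\]
Set $E_+=\relu(\sigma^2-1)I$ and $E_-=\relu(1-\sigma^2)I+\norm{\Pi_{V^\perp}v}^2J$. By \eqref{eq:J} and \eqref{eq:good}, Lemma \ref{lem:weight}(b) applies, so $\E[\prod_{i\notin S}\ell(w_i^Tv)\mid\mathcal G,v]=1+o(1)$. The indicator in \eqref{eq:Phi} equals one for this $v$, and all other $v$ contribute non-negative amounts. Integrating against $\pi$ gives $\E[\Phi\mid\mathcal G]\ge1-o(1)$.
\end{proof}

\subsection{Lower bound}

We can now show that the layers on which little improvement is possible are ordinary Gaussian layers.

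\begin{thm} \label{thm:gauss}
Fix $\eta\in(0,1]$ and $K\ge1$, and let $q\ge1$ and $qm^\eta\le n\le m$. Consider an $m\times n$ Gaussian matrix $A$, with $\epsilon=1$ and every entry of $y_0$ equal to $-\frac14\ln m$. With probability $1-o(1)$,
\begin{equation}
L(K)\le\sqrt n\qquad\text{and}\qquad B(1)\le\norm{A}\le3\sqrt m .
\end{equation}
However, with probability at least $2/3-o(1)$, any valid $q$-product algorithm returns
\begin{equation}
\hat L\ge\frac{\sqrt m}{(\ln m)^{3\lceil12/\eta\rceil}} .
\label{eq:forced}
\end{equation}
\end{thm}
\begin{proof}
The bound on $\norm{A}$ is the standard estimate for Gaussian matrices. By Proposition \ref{prp:dev}, with probability $1-o(1)$, all $u$ satisfy $\norm{A^Tu}\le\sqrt n\norm{u}+O(\sqrt t)\norm{u}_1$. For $u\ge0$ we have $y_0^Tu/K=-t\norm{u}_1/(4K)$, which outweighs the last term. So \eqref{eq:dual} gives $L(K)\le\sqrt n$.

Now consider $\PP_1$ and condition on $v$, with $\sigma^2=\norm{v}^2=1+O(\delta^3)$. The variables $w_i^Tv$ are independent. Their density is $\ell$ times the $N(0,\sigma^2)$ density, divided by a constant which is $1+o(1)$ by Lemma \ref{lem:weight}(b). By Lemma \ref{lem:weight}(a), this is at least $(1-o(1))\rho/4$ times the $N(t\sigma^2,\sigma^2)$ density. So $w_i^Tv\ge0.9t$ with probability at least $\rho/5$.

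The matrix $W'$ is still an independent Gaussian matrix, so each entry of $W'v$ exceeds $-0.1t$ with probability $1-o(1)$. Hence the events $a_i^Tv/\norm{v}\ge t/2$ are independent and have probability at least $\rho/6$. With probability $1-o(1)$, at least $\rho m/7$ of them occur, and then
\[
L(1)\ge\frac t4\sqrt{\rho m/7}\ge\sqrt{\rho m}.
\]
The last quantity is the right side of \eqref{eq:forced}. A valid algorithm therefore satisfies \eqref{eq:forced} with probability at least $2/3-o(1)$ under $\PP_1$. By Lemma \ref{lem:dir}, the same holds under $\PP_0$.
\end{proof}

\begin{thm} \label{thm:factor}
Fix $\eta\in(0,1)$. Consider $m\times n$ layers with $m$ sufficiently large, and let $C\ln m\le q\le m^{-\eta}\min\{m,n\}$. The best factor $F^*$ of a $q$-product algorithm satisfies
\begin{equation}
m^{-\eta}\sqrt{m/q}\le F^*\le C\sqrt{(m\ln m)/q}.
\end{equation}
If $n\ge m$, the same inequalities hold for all $C\ln m\le q\le m$.
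\end{thm}
\begin{proof}
The upper bound is Proposition \ref{prp:factor}. For the lower bound, use Theorem \ref{thm:gauss} with $K=2$ and $d=\lceil qm^\eta\rceil$ columns, padded with zero columns. For an algorithm with factor $F$, both \eqref{eq:forced} and $\hat L\le F\sqrt d$ hold with probability at least $1/3-o(1)$. Therefore $F\ge\sqrt{\rho m/d}\ge m^{-\eta}\sqrt{m/q}$ for large $m$. In the remaining case $q>m^{1-\eta}$, the claimed lower bound is less than one and holds trivially.
\end{proof}

Since $\eta$ can be taken arbitrarily small, the two sides agree up to $m^{o(1)}$. In particular, lowering the exponent $1/2$ in \eqref{eq:sqrtm} requires polynomially many products.

Lemma \ref{lem:dir} also limits searches for bad perturbations, such as the gradient ascent used for comparison in \cite{AM}. One extra product evaluates the Lipschitz quotient of a proposed perturbation. So under $\PP_1$, with probability $1-o(1)$, a search with $q-1$ products finds a quotient of at most $\sqrt n$, although the true constant is at least $\sqrt{\rho m}$. On these layers, such methods cannot tell whether it is the upper bound or the lower bound that is loose.

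\section{Network-wide bounds} \label{sec:network}

Table \ref{tab:summary} collects our results for one layer.

\begin{table}[ht]
\centering
\begin{tabular}{l l l}
\toprule
\textbf{Quantity} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
products to match $B$ with $\gamma=0$ & $m$ & $\Omega(m/\ln m)$\\
products to match $B$ with $m^{-1/2+\eta}\le\gamma\le1/40$ & $O(\gamma^{-2}\ln m)$ & $\Omega(\gamma^{-2}\ln m)$\\
factor with $C\ln m\le q\le m$ products & $O(\sqrt{(m\ln m)/q})$ & $m^{-o(1)}\sqrt{m/q}$\\
\bottomrule
\end{tabular}
\vspace{6pt}
\caption{Bounds for $m\times m$ affine-ReLU layers, with $\eta>0$ fixed.}
\label{tab:summary}
\end{table}

Algorithm 1 of \cite{AM} passes a radius and a mask $D$ from layer to layer, and multiplies the radius by the bound of each layer. The following proposition shows that the errors in the sketched row norms do not accumulate with depth.

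\begin{prp}
Consider a network with $H$ affine-ReLU, affine or max pooling layers of width at most $m$, and let $0<\gamma\le1$. Using $O((\gamma^{-2}+\sqrt{H/\gamma})\ln(mH/\alpha))$ products per layer, we can compute an output radius with the following property. With probability at least $1-\alpha$, it is valid for input radius $\epsilon$, and it is at most the output radius which the algorithm of \cite{AM} gives for input radius $e^{2\gamma}\epsilon$.
\end{prp}
\begin{proof}
Run that algorithm with the estimates from the proof of Proposition \ref{prp:match}, using fresh randomness in each layer. Overestimate the row norms by at most $1+\gamma$, and the spectral norms by at most $1+\gamma/H$. Overestimates preserve validity.

Let $\hat\epsilon_h,\hat D_h$ and $\epsilon_h,D_h$ be the radii and masks of the modified and original runs after $h$ layers. We claim that
\[
\hat D_h\le D_h,\qquad(1+\gamma)(1+\gamma/H)^{H-h}\,\hat\epsilon_h\le\epsilon_h .
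\]
This holds for $h=0$. At an affine-ReLU layer it gives $\hat\epsilon_h\hat s_i\le\epsilon_h\norm{D_ha_i}$. Hence $\hat R\le R$, $\hat D_{h+1}\le D_{h+1}$ and $\norm{\hat RA\hat D_h}\le\norm{RAD_h}$, so only the factor $1+\gamma/H$ is lost. An affine layer loses at most the same factor. Max pooling multiplies both radii by the same constant and preserves the order of the masks.
\end{proof}

The adversarial certificate of \cite[Proposition 6]{AM} compares the output radius with the classification margin. So if the original method certifies a radius $\epsilon$, the faster method certifies $e^{-2\gamma}\epsilon$ with probability at least $1-\alpha$.

\section{Conclusion} \label{sec:conclusion}

We have determined how much cheaper, and how much tighter, the bound of Avant and Morgansen can be made when a layer is accessed through matrix-vector products. In both cases a non-adaptive Gaussian sketch is essentially optimal in the worst case.

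Two gaps remain. The bounds of Theorem \ref{thm:match} differ by up to a factor $\ln m$ when $Q=m^{1-o(1)}$, and those of Theorem \ref{thm:factor} differ by $m^{o(1)}$. Future work could also seek lower bounds for structured operators, such as compositions of convolutions, since our hard instances are unstructured matrices.

\end{document}
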